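\documentclass[11pt]{article}
\usepackage[a4paper,margin=25mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage{amsmath,amssymb,mathtools,amsthm}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\calM}{\mathcal M}
\newcommand{\calN}{\mathcal N}
\newcommand{\calD}{\mathcal D}
\newcommand{\calC}{\mathcal C}
\newcommand{\calK}{\mathcal K}
\newcommand{\ECE}{\operatorname{ECE}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
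\newcommand{\wh}{\widehat}
\newcommand{\Mall}{\calM^{\mathrm{all}}_\delta}
\newcommand{\Mavg}{\calM^{\mathrm{avg}}_\delta}
\newcommand{\Msoft}{\calM^{\mathrm{soft}}_\beta}

\title{Calibration under Instance-Dependent Label Noise:\\ How Many Annotators Are Needed?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Human annotators differ from one another, and their error rates change from example to example. We determine how accurately a binary predictor can be evaluated for calibration, and recalibrated, when these rates are unknown and have no structure. Each of $n$ examples receives $K$ labels, which are independent given a latent state of the example. No annotator is worse than chance, and the average accuracy on each example is at least $(1+\delta)/2$. As $\delta\to0$, in the regime where annotation noise dominates sampling error, we prove that the minimax error for both tasks is
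\[
 \exp\left(-(1+o(1))\,\frac{\delta K}{\sqrt{K/\log n}+\pi^{-1}\log(1/\delta)}\right).
\]
With enough examples, error $\varepsilon$ therefore takes asymptotically $\log(1/\delta)\log(1/\varepsilon)/(\pi\delta)$ annotators. Majority voting takes $2\log(1/\varepsilon)/\delta^2$, and the factor $\log(1/\delta)/\pi$ is the exact price of annotators not being identical. Under a margin condition with exponent $\beta$, we obtain the minimax rate $(K^{-1}\log K+(K\log n)^{-1/2})^\beta$. The optimal procedure estimates no noise probabilities. It uses a corrected label given by a linear program and comes with a computable confidence interval.
\end{abstract}

\section{Introduction}

A predictor is calibrated when its scores match the frequencies of the true label. Often the true label is never recorded, and calibration must be judged from several fallible annotations of each example. \citet{hanada2026} solve this problem for class-conditional noise. They estimate two error rates per annotator, invert the resulting channels, and insert the corrected labels into a binned estimator of the expected calibration error (ECE). Their guarantees require error rates that do not vary with the score, and their channel estimates require independence given the label and the score. They leave the removal of these assumptions open. Both are doubtful for human labels \citep{wei2022}: a difficult image is difficult for many annotators at once, and each annotator has different strengths.

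We let every annotator have a different, unknown error rate on every example. There is then no channel to estimate, and the ECE is not identified from any finite number of annotators. The question becomes quantitative: how much can $K$ annotators reveal about calibration, and by what method?

Suppose that the accuracies are at least $(1+\delta)/2$. Recovering the label of one example takes of order $\delta^{-2}$ annotators. We show that calibration can be evaluated with almost quadratically fewer, so that the majority label of an example may be barely better than a coin flip. The error is governed by
\begin{equation}
 \Lambda\coloneqq\frac{\delta K}{\sqrt{K/\log n}+\pi^{-1}\log(1/\delta)}.
 \label{eq:Lambda}
\end{equation}
The first term of the denominator is the cost of having finitely many examples. The second is the cost of differences between annotators, and no amount of data removes it.

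The paper has three main contributions.
\begin{enumerate}
\item \textbf{Evaluation without channel estimation.} We construct a corrected label that is valid under instance-dependent noise and gives a computable confidence interval (Proposition~\ref{prop:est}). For every $K$, the smallest bias of such a label determines the worst-case ambiguity of the ECE within a factor of two (Proposition~\ref{prop:floor}).
\item \textbf{Sharp minimax theory.} The minimax error is $e^{-(1+o(1))\Lambda}$ (Theorem~\ref{thm:sharp}). This determines the required number of annotators, including its leading constant (Corollary~\ref{cor:K}). We also give nonasymptotic bounds (Theorem~\ref{thm:all}) and the minimax rate when some examples are arbitrarily hard (Theorem~\ref{thm:soft}).
\item \textbf{Recalibration.} The same limits apply to every recalibration method, and histogram fitting with our corrected label attains them (Theorem~\ref{thm:rec}).
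\end{enumerate}

\paragraph{Related work.}
Corrected labels originate in loss correction for class-conditional noise \citep{natarajan2013}. \citet{hanada2026} combine them with the identification results of \citet{dawid1979} and \citet{hui1980}, and \citet{futami2026} treat other forms of weak supervision. We keep the binned estimator and the projected histogram of \citet{hanada2026} and change the corrected label. Three conditionally independent labels identify instance-dependent noise at the population level \citep{liu2023}. Remark~\ref{rem:nolatent} shows that this gives no uniform guarantee. Our noise conditions are multi-annotator versions of those of \citet{massart2006} and \citet{tsybakov2004}.

The closest quantitative results concern \emph{identically distributed} votes on each example, that is, binomial mixtures \citep{tian2017,vinayak2019}. \citet{lee2021} find the optimal total number of adaptively collected votes for estimating the positive fraction under a gap. \citet{lin2026}, building on work of Zhang and Amini, find the minimax rate for this fraction under a margin condition. The resolution $(K\log n)^{-1/2}$ already appears in this literature. With unlimited examples, the binomial problem reduces to polynomial approximation of the sign function in one variable, solved by \citet{eremenko2007}. Distinct annotators lead instead to multilinear approximation on two cubes of dimension $K$, to which those upper bounds do not apply. Our results show that the answer is different.

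Two general methods that we use are due to others. One is the duality between linear estimators and two-point lower bounds \citep{donoho1991,polyanskiy2019}. The other is the analysis of such linear programs by generating functions and complex analysis, developed for population recovery \citep{moitra2013,de2017,polyanskiy2017}.

\section{Preliminaries}

\paragraph{Notation.}
Logarithms are natural, and $\one(\cdot)$ is an indicator. For $t\in[0,1]^K$, put $\bar t\coloneqq K^{-1}\sum_jt_j$. Positive constants $c,C$ may change from line to line and depend at most on the fixed parameters $L_r,\beta,C_m$ introduced below.

\subsection{Calibration in binary classification}
Let $X$ be an input in a standard Borel space and $Y\in\{0,1\}$ its true label. Fix an arbitrary input law $P_X$ and an arbitrary measurable predictor $f$ with values in $[0,1]$. With $Z\coloneqq f(X)$ and $m(z)\coloneqq\E[Y\mid Z=z]$, set
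\[
 \ECE(f)\coloneqq\E|m(Z)-Z|.
\]
As in \citet{hanada2026}, the residual $m(z)-z$ is assumed to have an $L_r$-Lipschitz version. Here $L_r\ge1$ is fixed.

\subsection{Multi-annotator setting}
We observe $n\ge2$ independent copies of $(X,A_1,\ldots,A_K)$, where $A_j\in\{0,1\}$ is the label given by annotator $j$.

\begin{assumption}[Instance-dependent annotation noise]
\label{ass:noise}
There is an unobserved variable $W$ such that $A_1,\ldots,A_K$ are independent given $(X,Y,W)$, and
\[
 t_j\coloneqq2P(A_j=Y\mid X,Y,W)-1\ge0,\qquad j=1,\ldots,K.
\]
\end{assumption}

We call $t=(t_1,\ldots,t_K)$ the \emph{competence vector}. It may be any function of $(X,Y,W)$. Thus error rates may depend on the score, and annotations may be dependent given $(X,Y)$. We consider three classes of laws $\mu$ of $t$ on $[0,1]^K$:
\begin{align*}
 \Mall&:\quad t_j\ge\delta\text{ for all $j$, almost surely};\\
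 \Mavg&:\quad \bar t\ge\delta\text{ almost surely};\\
 \Msoft&:\quad \mu(\bar t\le u)\le C_mu^\beta\text{ for all }u>0.
\end{align*}
Here $0<\delta\le1/2$, $\beta>0$ and $C_m\ge1$. The second class contains the first. It allows most annotators to guess at random, with the informative ones changing between examples. The third class allows examples on which everyone is arbitrarily close to guessing.

\begin{definition}[Minimax risk]
For one of these classes $\calM$, a joint law is \emph{admissible} if it has input law $P_X$, has an $L_r$-Lipschitz residual, and satisfies Assumption~\ref{ass:noise} with the law of $t$ in $\calM$. Define
\[
 R_n(\calM)\coloneqq\inf_{\wh E}\ \sup_{\text{admissible laws}}\E|\wh E-\ECE(f)|.
\]
The infimum covers all estimators, including those that know $P_X$.
\end{definition}

\section{Calibration Estimation}
\label{sec:est}

Code the votes as $S\coloneqq(2A_j-1)_{j=1}^K$. Given $(X,Y,W)$, the vector $(2Y-1)S$ has mass function $p_t(s)\coloneqq\prod_j(1+t_js_j)/2$. A \emph{rule} is an odd function $g:\{-1,1\}^K\to\R$. Its corrected label is $U\coloneqq(1+g(S))/2$. With $G(t)\coloneqq\sum_sg(s)p_t(s)$,
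\begin{equation}
 \E[U\mid X,Y,W]-Y=\tfrac12(2Y-1)(G(t)-1).
 \label{eq:bias}
\end{equation}
We choose $g$ to balance this bias against the range of $U$.

\begin{definition}[Optimal rule and corrected ECE]
\label{def:rule}
For $\tau\ge0$, let
\[
 b(g)\coloneqq\sup_{\mu\in\calM}\int|1-G|\,d\mu,\qquad
 V(\tau)\coloneqq\inf_g\bigl\{b(g)+\tau\|g\|_\infty\bigr\}.
\]
Let $I_1,\ldots,I_M$ be equal-width bins of $[0,1]$, let $\tau=\sqrt{M/n}$, and let $g$ attain $V(\tau)$. Define
\[
 \wh E\coloneqq\sum_{k=1}^M\Bigl|\frac1n\sum_{i=1}^n(U_i-Z_i)\one(Z_i\in I_k)\Bigr|.
\]
\end{definition}

The rule does not depend on the data. For $\Mall$ and $\Mavg$ it is a function of the vote count, obtained from a linear program with $O(K)$ variables and $O(K^2)$ constraints.

\begin{proposition}[Error bound and confidence interval]
\label{prop:est}
Under every admissible law, $\E|\wh E-\ECE(f)|\le L_r/M+(V(\tau)+\tau)/2$. For $\alpha\in(0,1)$, with probability at least $1-\alpha$,
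\[
 |\wh E-\ECE(f)|\le\frac{L_r}M+\frac{b(g)}2+\frac{1+\|g\|_\infty}2\sqrt{\frac{2(M\log2+\log(1/\alpha))}n}.
\]
\end{proposition}
Appendix~\ref{app:finite} gives the proof and the linear program. Every term on the right is known once the class and $L_r$ are specified.

\begin{example}[Three annotators]
Suppose that three annotators each err with probability at most $0.2$ on every example. The majority label can have bias $0.104$. Set instead
\[
 U=\tfrac{13}{386},\ -\tfrac{117}{386},\ \tfrac{503}{386},\ \tfrac{373}{386}
 \quad\text{for }0,1,2,3\text{ positive votes}.
\]
When $Y=1$ and $0,1,2,3$ annotators have error rate $0.2$, the others being perfect, $386\,\E U$ equals $373,399,395,373$. By multilinearity and symmetry, the bias never exceeds $13/386<0.034$. A split vote counts for more than a unanimous one, which compensates for the examples on which the majority is wrong.
\end{example}

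\begin{proposition}[Identification limit for every $K$]
\label{prop:floor}
For $\Mall$ or $\Mavg$, the supremum of the difference in $\ECE(f)$ between two admissible laws with the same observable distribution lies in $[V(0)/2,V(0)]$.
\end{proposition}
This is proved in Appendix~\ref{app:reduction}.

\section{Minimax Risk and the Number of Annotators}
\label{sec:minimax}

\subsection{The sharp exponent}
Recall $\Lambda$ from Eq.~\eqref{eq:Lambda}. All results hold uniformly in $P_X$ and $f$.

\begin{theorem}[Sharp minimax exponent]
\label{thm:sharp}
Let $\calM$ be $\Mall$ or $\Mavg$. Let $n,K,\delta$ vary so that $\delta\to0$, $\Lambda\to\infty$ and $\delta^2K+\log K=o(\log n)$. Then
\[
 R_n(\calM)=\exp\bigl(-(1+o(1))\Lambda\bigr).
\]
The estimator of Definition~\ref{def:rule} with $M=\lceil e^\Lambda\rceil$ attains this exponent.
\end{theorem}

The condition $\delta^2K=o(\log n)$ selects the regime in which annotation noise is the bottleneck. Once $\delta^2K\ge\log n$, even majority voting has bias at most $n^{-1/2}$. The next statement needs no limits.

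\begin{theorem}[Nonasymptotic bounds]
\label{thm:all}
Let $\calM$ be $\Mall$ or $\Mavg$. For all $0<\delta\le1/2$ and $1\le K\le n$,
\[
 ce^{-C\Lambda}\le R_n(\calM)\le C\bigl(e^{-c\Lambda}+n^{-1/3}\bigr).
\]
\end{theorem}

Appendix~\ref{app:upper} proves the upper bounds of this section, and Appendix~\ref{app:lower} proves the lower bounds.

\paragraph{Where the constant $\pi$ comes from.}
The votes on a positive example have generating polynomial $\prod_j(1+t_jx)$, which is bounded by one on the disc $|1+x|\le1$. Two indistinguishable models give a signed mixture of these polynomials that is even, and therefore also bounded on the disc $|1-x|\le1$. Its value at the point $x=0$, where the discs touch, is the difference between the positive fractions. The map $y=1/x$ turns the region outside the discs into a strip of width one. Harmonic measure decays along this strip like $e^{-\pi|\im y|}$. It takes a distance $\pi^{-1}\log(1/\delta)$ to bring the degree $K$ down to the total competence $\delta K$. With $n$ examples, the mixture is forced to be nearly even only beyond height $\sqrt{K/\log n}$, and the two distances add.

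\subsection{The number of annotators}

\begin{corollary}[Annotator complexity]
\label{cor:K}
For $\Mall$ or $\Mavg$, let $K^\star$ be the least $K$ with $R_n\le\varepsilon$, and put $\ell\coloneqq\log(1/\varepsilon)$. If $\delta,\varepsilon\to0$ and $\log(1/(\delta\varepsilon))=o(\log n)$, then
\[
 K^\star\sim\left(\frac{\ell}{2\delta\sqrt{\log n}}+\sqrt{\frac{\ell^2}{4\delta^2\log n}+\frac{\ell\log(1/\delta)}{\pi\delta}}\right)^2 .
\]
In particular, $K^\star\sim\ell\log(1/\delta)/(\pi\delta)$ when $\ell/(\delta\log(1/\delta))=o(\log n)$.
\end{corollary}
The derivation is in Appendix~\ref{app:finish}.

\begin{remark}[Voting, and identical annotators]
Any aggregation of the votes with values in $[0,1]$ is a randomized test of $Y$. At $t=(\delta,\ldots,\delta)$ its worst bias is at least the error of majority voting, by the Neyman--Pearson lemma. It thus needs $(2+o(1))\ell/\delta^2$ annotators to have bias $\varepsilon$, whereas $K^\star=o(\ell/\delta^2)$ throughout Corollary~\ref{cor:K}.

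If instead $t_1=\cdots=t_K\ge\delta$ on each example, then $G$ can be any odd polynomial of degree at most $K$ in the common value. For fixed $\delta$, \citet[Theorem~1]{eremenko2007} give $\log(1/V(0))\sim K\operatorname{artanh}\delta$. For distinct annotators and unlimited examples, our exponent is $\pi\delta K/\log(1/\delta)$. As $\delta\to0$, the loss is exactly the factor $\log(1/\delta)/\pi$.
\end{remark}

\subsection{Arbitrarily hard examples}

\begin{theorem}[Rate under a margin condition]
\label{thm:soft}
For $K\ge3$ and $n\ge K^{4\beta+1}$,
\[
 R_n(\Msoft)\asymp\left(\frac{\log K}K+\frac1{\sqrt{K\log n}}\right)^\beta .
\]
\end{theorem}
For identically distributed votes, the rate for the positive fraction has $1/K$ in place of $(\log K)/K$, and majority voting gives $K^{-\beta/2}$ \citep{lin2026}. With unlimited examples, $K$ distinct annotators are therefore worth of order $K/\log K$ identical ones.

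\section{Recalibration}

Let $R_n^{\mathrm{rec}}(\calM)\coloneqq\inf_{\wh f}\sup\E[\ECE(\wh f)]$. The infimum is over all procedures that return a predictor $\wh f$, and the supremum is over admissible laws.

\begin{definition}[Projected histogram]
With the bins and rule of Definition~\ref{def:rule}, let $\wh m_k$ be the mean of the $U_i$ with $Z_i\in I_k$, projected onto $[0,1]$. Set $\wh m_k=1/2$ for an empty bin. Put $\wh f(x)\coloneqq\wh m_k$ when $f(x)\in I_k$.
\end{definition}

\begin{theorem}[Optimal recalibration]
\label{thm:rec}
For every $M$, and without the Lipschitz condition, $\E[\ECE(\wh f)]\le(V(\tau)+3\tau)/2$. Theorems~\ref{thm:sharp}--\ref{thm:soft} and Corollary~\ref{cor:K} hold with $R_n^{\mathrm{rec}}$ in place of $R_n$, and the projected histogram attains the upper bounds.
\end{theorem}
The inequality is proved in Appendix~\ref{app:finite}. Appendices~\ref{app:upper} and~\ref{app:lower} treat both risks together.

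\begin{remark}[Several classes]
With more than two classes, replace the label and each annotation by the indicator of a fixed or predicted class. This cannot decrease an annotator's accuracy. The upper bounds therefore extend to per-class and top-label calibration whenever the multiclass annotations satisfy our conditions.
\end{remark}

\section{Conclusion and Limitations}

Calibration can be evaluated and repaired without a model for how error rates vary across examples and annotators. The best possible error has exponent $\Lambda$, and one data-independent corrected label attains it for both tasks.

The rule takes the class, and hence $\delta$ or $(\beta,C_m)$, as an input. Annotators who are worse than chance on some examples are excluded, so our model omits class-conditional channels with one error rate above $1/2$. The full near-quadratic saving over voting requires a very large sample, and Corollary~\ref{cor:K} shows that this is unavoidable. Finally, the sharp constants describe the limit $\delta\to0$. For a small panel, the linear program gives the relevant numbers.

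\begin{thebibliography}{99}\small
\bibitem[Dawid and Skene(1979)]{dawid1979} A.~P. Dawid and A.~M. Skene. Maximum likelihood estimation of observer error-rates using the EM algorithm. \emph{Applied Statistics}, 28, 1979.
\bibitem[De et~al.(2017)]{de2017} A.~De, R.~O'Donnell, and R.~Servedio. Sharp bounds for population recovery. arXiv:1703.01474, 2017.
\bibitem[Donoho and Liu(1991)]{donoho1991} D.~L. Donoho and R.~C. Liu. Geometrizing rates of convergence, II. \emph{Annals of Statistics}, 19, 1991.
\bibitem[Duren(1970)]{duren1970} P.~L. Duren. \emph{Theory of $H^p$ Spaces}. Academic Press, 1970.
\bibitem[Eremenko and Yuditskii(2007)]{eremenko2007} A.~Eremenko and P.~Yuditskii. Uniform approximation of $\operatorname{sgn}x$ by polynomials and entire functions. \emph{Journal d'Analyse Math\'ematique}, 101, 2007.
\bibitem[Futami and Ishida(2026)]{futami2026} F.~Futami and T.~Ishida. Unified approach for weakly supervised multicalibration. arXiv:2605.09857, 2026.
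\bibitem[Hanada and Futami(2026)]{hanada2026} K.~Hanada and F.~Futami. Noisy-label calibration with multiple unreliable labels. arXiv:2610.19543, 2026.
\bibitem[Hoeffding(1956)]{hoeffding1956} W.~Hoeffding. On the distribution of the number of successes in independent trials. \emph{Annals of Mathematical Statistics}, 27, 1956.
\bibitem[Hui and Walter(1980)]{hui1980} S.~L. Hui and S.~D. Walter. Estimating the error rates of diagnostic tests. \emph{Biometrics}, 36, 1980.
\bibitem[Lee and Valiant(2021)]{lee2021} J.~C.~H. Lee and P.~Valiant. Uncertainty about uncertainty: Optimal adaptive algorithms for estimating mixtures of unknown coins. In \emph{SODA}, 2021.
\bibitem[Lin et~al.(2026)]{lin2026} W.~Lin, R.~He, P.~Liang, and J.~Chen. Estimating majority-vote accuracy and other threshold metrics from few answers: Minimax rates. arXiv:2612.48663, 2026.
\bibitem[Liu et~al.(2023)]{liu2023} Y.~Liu, H.~Cheng, and K.~Zhang. Identifiability of label noise transition matrix. In \emph{ICML}, 2023.
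\bibitem[Massart and N\'ed\'elec(2006)]{massart2006} P.~Massart and \'E.~N\'ed\'elec. Risk bounds for statistical learning. \emph{Annals of Statistics}, 34, 2006.
\bibitem[Moitra and Saks(2013)]{moitra2013} A.~Moitra and M.~Saks. A polynomial time algorithm for lossy population recovery. In \emph{FOCS}, 2013.
\bibitem[Natarajan et~al.(2013)]{natarajan2013} N.~Natarajan, I.~S. Dhillon, P.~Ravikumar, and A.~Tewari. Learning with noisy labels. In \emph{NeurIPS}, 2013.
\bibitem[Polyanskiy et~al.(2017)]{polyanskiy2017} Y.~Polyanskiy, A.~T. Suresh, and Y.~Wu. Sample complexity of population recovery. In \emph{COLT}, 2017.
\bibitem[Polyanskiy and Wu(2019)]{polyanskiy2019} Y.~Polyanskiy and Y.~Wu. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616, 2019.
\bibitem[Ransford(1995)]{ransford1995} T.~Ransford. \emph{Potential Theory in the Complex Plane}. Cambridge University Press, 1995.
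\bibitem[Tian et~al.(2017)]{tian2017} K.~Tian, W.~Kong, and G.~Valiant. Learning populations of parameters. In \emph{NeurIPS}, 2017.
\bibitem[Tsybakov(2004)]{tsybakov2004} A.~B. Tsybakov. Optimal aggregation of classifiers in statistical learning. \emph{Annals of Statistics}, 32, 2004.
\bibitem[Vinayak et~al.(2019)]{vinayak2019} R.~K. Vinayak, W.~Kong, G.~Valiant, and S.~Kakade. Maximum likelihood estimation for learning populations of parameters. In \emph{ICML}, 2019.
\bibitem[Walsh(1935)]{walsh1935} J.~L. Walsh. \emph{Interpolation and Approximation by Rational Functions in the Complex Domain}. American Mathematical Society, 1935.
\bibitem[Wei et~al.(2022)]{wei2022} J.~Wei, Z.~Zhu, H.~Cheng, T.~Liu, G.~Niu, and Y.~Liu. Learning with noisy labels revisited: A study using real-world human annotations. In \emph{ICLR}, 2022.
\end{thebibliography}

\clearpage
\appendix
\numberwithin{equation}{section}
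\numberwithin{lemma}{section}
\numberwithin{proposition}{section}
\numberwithin{remark}{section}

\section*{Supplementary Material}
Appendix~\ref{app:finite} bounds both risks in terms of $V(\tau)$. Appendix~\ref{app:upper} bounds $V(\tau)$, and Appendix~\ref{app:lower} constructs the matching pairs of models. We abbreviate
\[
 L\coloneqq\log n,\quad T\coloneqq\delta K,\quad a\coloneqq\sqrt{K/L},\quad
 h\coloneqq\pi^{-1}\log(1/\delta),\quad B_*\coloneqq a+h,
\]
so that $\Lambda=T/B_*$. For $r>0$, let $w(x)\coloneqq\sqrt{x^2+r^2}$ be the principal root. It is even and holomorphic off $\{i\omega:\omega\in\R,\ |\omega|\ge r\}$. Since $(\re\sqrt z)^2=(|z|+\re z)/2$, the function $\re w$ is continuous on $\mathbb C$ and satisfies $\re w(x)\ge|\re x|$.

\section{Estimation and Recalibration: Proofs}
\label{app:finite}

\begin{proof}[Proof of Proposition~\ref{prop:est}]
The Lipschitz condition gives
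\[
 0\le\ECE(f)-\sum_k|\E[(Y-Z)\one(Z\in I_k)]|\le L_r/M.
\]
By Eq.~\eqref{eq:bias}, $\sum_k|\E[(U-Y)\one(Z\in I_k)]|\le b(g)/2$. It remains to bound the sum $\Delta$ of the absolute deviations of the $M$ empirical bin moments from their means. Both $|U|$ and $|U-Z|$ are at most $\bar U\coloneqq(1+\|g\|_\infty)/2$. With $P_k\coloneqq P(Z\in I_k)$, we get $\E\Delta\le\sum_k\bar U\sqrt{P_k/n}\le\bar U\tau$. Also, $\Delta$ is the maximum, over $2^M$ choices of signs, of a centered average of independent variables in $[-\bar U,\bar U]$. Hoeffding's inequality gives $P(\Delta>u)\le2^Me^{-nu^2/(2\bar U^2)}$.
\end{proof}

\begin{proof}[Proof of the inequality in Theorem~\ref{thm:rec}]
Let $\theta_k\coloneqq\E[Y\mid Z\in I_k]$. Let $\wh P_k$ and $\wh u_k$ be the sample means of $\one(Z\in I_k)$ and $U\one(Z\in I_k)$. We use the projection inequality of \citet[Appendix~E]{hanada2026}:
\[
 P_k|\wh m_k-\theta_k|\le|\wh u_k-P_k\theta_k|+|\wh P_k-P_k|.
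\]
It is checked separately for $\wh u_k<0$, $0\le\wh u_k\le\wh P_k$ and $\wh u_k>\wh P_k$. Now $\ECE(\wh f)\le\sum_kP_k|\wh m_k-\theta_k|$. The bias and variance bounds above show that its expectation is at most $b(g)/2+(\bar U+1)\tau$.
\end{proof}

For every $M$ and $\tau=\sqrt{M/n}$, we conclude that
\begin{equation}
 \max(R_n,R_n^{\mathrm{rec}})\le\tfrac12V(\tau)+\tfrac32\tau+L_r/M.
 \label{eq:master}
\end{equation}

\paragraph{The linear program.}
Averaging $g$ over permutations does not increase the objective, so $g$ may be taken to depend on the vote count. Then $G$ is symmetric and multilinear. On $[\delta,1]^K$, its extrema are among its $K+1$ values at the vertices. On $\{\bar t\ge\delta\}$, moving one coordinate at a time takes an extremum to a vertex of the cube or to the slice $\bar t=\delta$. On that slice, a symmetric multilinear function attains its extrema at vectors whose entries other than $0$ and $1$ are all equal \citep{hoeffding1956}. Hence $b(g)$ is a maximum over $O(K^2)$ explicit points.

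\section{Upper Bounds: Statements and Proofs}
\label{app:upper}

\subsection{Duality}
Let $\calN$ be the set of signed measures $\nu$ with $|\nu|\le\mu$ for some $\mu\in\calM$. It is convex. For a signed measure $\nu$, put $p_\nu\coloneqq\int p_t\,d\nu$ and $D_\nu(s)\coloneqq p_\nu(s)-p_\nu(-s)$, and define
\[
 Q_\nu(x)\coloneqq\int\prod_j(1+t_jx)\,d\nu(t)=\sum_sp_\nu(s)\prod_j(1+s_jx).
\]
Thus $Q_\nu(0)$ is the total signed mass, and
\begin{equation}
 Q_\nu(x)-Q_\nu(-x)=\sum_sD_\nu(s)\prod_j(1+s_jx).
 \label{eq:odd}
\end{equation}

\begin{lemma}[Duality]
\label{lem:dual}
For $\tau>0$, $V(\tau)\le\sup\{Q_\nu(0):\nu\in\calN,\ \|D_\nu\|_1\le3\tau\}$. For $\Mall$ and $\Mavg$, some $\nu\in\calN$ has $D_\nu=0$ and $Q_\nu(0)=V(0)$.
\end{lemma}
\begin{proof}
The closure $\calK$ of $\{(Q_\nu(0),D_\nu):\nu\in\calN\}$ is compact and convex, and $b(g)=\max_{(q,D)\in\calK}\{q-\langle g,D\rangle/2\}$. The minimax theorem gives
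\[
 V(\tau)=\max_{(q,D)\in\calK}\inf_g\{q-\langle g,D\rangle/2+\tau\|g\|_\infty\}
 =\max\{q:(q,D)\in\calK,\ \|D\|_1\le2\tau\}.
\]
The second equality uses that $D$ is odd. Approximating a maximizer proves the first claim. For the two stated classes, $\calN$ is the unit ball of measures on a compact set. It is weak-$*$ compact, so no closure is needed.
\end{proof}

Let $\calD\coloneqq\{x:|1+x|\le1\}$. We have $|1+t_jx|\le1-t_j(1-|1+x|)$, and $|1+t_jx|^2\le1+|x|^2$ when $\re x\le0$. Hence, if $|\nu|\le\mu$,
\begin{align}
 |Q_\nu(x)|&\le\int e^{-K\bar t(1-|1+x|)}\,d\mu\le1 &&(x\in\calD),\label{eq:disc}\\
 |Q_\nu(x)|&\le e^{K|x|^2/2} &&(\re x\le0).\label{eq:half}
\end{align}
We also use $|1+x|\le1+\re x+|x|^2/2$. Under $y=1/x$, the set $\calD\cup(-\calD)$ becomes $\{|\re y|\ge1/2\}\cup\{\infty\}$.

\subsection{Filling the gap between the discs}

\begin{lemma}[Even continuation]
\label{lem:cont}
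There is an absolute constant $C_0$ with the following property. Let $\nu\in\calN$, $\|D_\nu\|_1\le3\tau$ and $B_0\ge1$, and suppose that
\begin{equation}
 \xi\coloneqq C_0\tau\log(eK)\,e^{K/(2B_0^2)}\le1.
 \label{eq:xi}
\end{equation}
Then there is an even function $H$, holomorphic off $\{i\omega:|\omega|\ge1/B_0\}$, with $|H-Q_\nu|\le\xi$ on $\{\re x<0\}$ and at $0$. For $B\ge B_0+1$,
\begin{equation}
 |H(x)|\le2\exp\bigl(4Ke^{-\pi(B-B_0)}\bigr)
 \quad\text{on }\calD\cup(-\calD)\cup\{|x|\le1/B\}.
 \label{eq:gap}
\end{equation}
\end{lemma}
\begin{proof}
\emph{Removing the odd part.} Write $Q=Q_\nu$, $\rho=1/B_0$ and $\tau_1=\tau e^{K\rho^2/2}$. Let $\chi$ equal $1$ on $[-\rho,\rho]$, vanish for $|\omega|\ge\rho+1/K$, and be linear in between. On its support, $(1+\omega^2)^{K/2}\le e^{1/2}e^{K\rho^2/2}$. By Eq.~\eqref{eq:odd}, the function
\[
 J(\omega)\coloneqq\chi(\omega)\bigl(Q(i\omega)-Q(-i\omega)\bigr)
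\]
is odd, bounded by $5\tau_1$, $10K\tau_1$-Lipschitz, and supported in $[-2,2]$. Its Cauchy integral
\[
 \calC(x)\coloneqq\frac1{2\pi}\int\frac{J(\omega)}{i\omega-x}\,d\omega\qquad(\re x\ne0)
\]
is even. To bound it, split the integral at $|\omega-\im x|=1/K$. Adding and subtracting $J(\im x)$ bounds the inner part by $(20+5\pi)\tau_1$. The outer part is at most $10\tau_1\log(1+2K)$. Hence $|\calC|\le\xi$ for a suitable $C_0$.

Set $H(x)=Q(x)-\calC(x)$ for $\re x<0$ and $H(x)=Q(-x)-\calC(x)$ for $\re x>0$. By the Plemelj formula, $\calC$ extends continuously to each side of the imaginary axis, and its left value minus its right value is $J$. The two definitions of $H$ therefore agree on $(-i\rho,i\rho)$. By Morera's theorem, $H$ is holomorphic across this segment.

\emph{Decay along the strip.} By Eq.~\eqref{eq:disc} and evenness, $|H|\le2$ on both discs. On the half-strip $|\re y|<1/2$, $\im y>B_0$, Eq.~\eqref{eq:half} gives $|H(1/y)|\le2e^{K/2}$. On its vertical sides, $|H(1/y)|\le2$. The harmonic measure of its base is
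\[
 \frac2\pi\arctan\frac{\cos(\pi\re y)}{\sinh(\pi(\im y-B_0))}\le\frac4\pi e^{-\pi(\im y-B_0)}.
\]
The two-constants theorem \citep{ransford1995} yields
\[
 \log|H(1/y)|\le\log2+(2K/\pi)e^{-\pi(\im y-B_0)}.
\]
If $|x|\le1/B$ and $x$ lies outside both discs, then $|\re y|<1/2$ and $|\im y|\ge B-1/2$. Evenness and $(2/\pi)e^{\pi/2}<4$ give Eq.~\eqref{eq:gap}.
\end{proof}

\begin{proposition}[Bound on the optimal rule]
\label{prop:upper}
Let $\calM$ be $\Mall$ or $\Mavg$. Let $\kappa\ge2$, $B_0\ge1$ and $B\ge\max(\kappa,B_0+1)$. If $\tau>0$ and the number $\xi$ in Eq.~\eqref{eq:xi} is at most $e^{-\kappa T/B}$, then
\begin{equation}
 V(\tau)\le3\exp\left(-\frac TB\left[1-\frac1\kappa-\frac{\kappa^{3/2}}{\sqrt B}-\frac{4B}\delta e^{-\pi(B-B_0)}\right]\right).
 \label{eq:upper}
\end{equation}
\end{proposition}
\begin{proof}
Take $\nu$ and $H$ as in Lemma~\ref{lem:cont}, and put $r=1/B$. Let $\Omega$ be the union of $\{|x|<r\}$ and the part of $\{|x|<\kappa r\}$ interior to $\calD$ or $-\calD$. The function $u\coloneqq\log|H|+T\re w$ is subharmonic on $\Omega$ and upper semicontinuous on its closure. Every boundary point has $r\le|x|\le\kappa r\le1$ and is of one of two types.

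First, suppose that $x$ is interior to neither disc, so that $|\re x|\le|x|^2/2$. Then $z=x^2+r^2$ satisfies $\re z\le2(\re x)^2\le|x|^4/2$ and $|\im z|\le|x|^3$. Hence
\[
 (\re w)^2\le(\re z)_++|\im z|/2\le|x|^3.
\]
By Eq.~\eqref{eq:gap}, $u(x)\le\log2+4Ke^{-\pi(B-B_0)}+T(\kappa r)^{3/2}$.

Second, suppose that $|x|=\kappa r$ and $x$ is interior to a disc. By evenness we may take $x\in\calD$. Then $w=-x\sqrt{1+r^2/x^2}$, so $|w+x|\le r^2/|x|=r/\kappa$. Eq.~\eqref{eq:disc} and $\xi\le e^{T\re x}$ give $|H(x)|\le2e^{T(\re x+|x|^2/2)}$. Thus $u(x)\le\log2+T(\kappa r)^2/2+Tr/\kappa$.

The maximum principle now gives
\[
 \log|H(0)|+Tr=u(0)\le\log2+Tr/\kappa+T(\kappa r)^{3/2}+4Ke^{-\pi(B-B_0)}.
\]
Finally, $Q_\nu(0)\le|H(0)|+\xi$ and $\xi\le e^{-Tr}$. Apply Lemma~\ref{lem:dual}.
\end{proof}

\subsection{Proofs of the upper bounds}

\paragraph{Theorem~\ref{thm:sharp}.}
Here $B_*\to\infty$ and $\Lambda\le\delta\sqrt{KL}=o(L)$. With $M=\lceil e^\Lambda\rceil$, we have $\tau=n^{-1/2+o(1)}$. Fix $\eta\in(0,1/2)$ and take
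\[
 \kappa=1/\eta,\qquad B_0=a+\eta B_*,\qquad B=(1+2\eta)B_*.
\]
Since $K/B_0^2\le L/(1+\eta)^2$, the number $\xi$ is eventually below a fixed negative power of $n$, and hence below $e^{-\kappa T/B}$. Since $B-B_0=h+\eta B_*$, the last term in the bracket of Eq.~\eqref{eq:upper} has size $4Be^{-\pi\eta B_*}\to0$. Thus
\[
 V(\tau)\le3\exp\Bigl(-\frac{1-\eta-o(1)}{1+2\eta}\Lambda\Bigr).
\]
Use Eq.~\eqref{eq:master} and let $\eta\downarrow0$.\qed

\medskip
For the other two theorems, take $M=\lceil n^{1/3}\rceil$, so that $\tau\le\sqrt2n^{-1/3}$. Since $K\le n$, there is an absolute $n_0$ such that
\begin{equation}
 \xi\le n^{-1/4}\qquad\text{whenever $n\ge n_0$ and $B_0\ge5a$.}
 \label{eq:xismall}
\end{equation}
For $n<n_0$ both upper bounds hold after enlarging $C$.

\paragraph{Theorem~\ref{thm:all}.}
If $\delta^2K>L$, take $g(s)=\operatorname{sgn}\sum_js_j$. Hoeffding's inequality gives $b(g)\le2e^{-\delta^2K/2}\le2n^{-1/2}$, so $V(\tau)\le Cn^{-1/3}$.

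Otherwise $\Lambda\le L$. Take $\kappa=2$, $B_0=5B_*$ and $B=C_1B_*$, noting that $B_*\ge h>1/5$. The last term in the bracket of Eq.~\eqref{eq:upper} has size at most $4C_1B_*e^{-\pi(C_1-6)B_*}$. The bracket is therefore at least $1/4$ for a large absolute $C_1\ge8$. By Eq.~\eqref{eq:xismall}, $\xi\le n^{-1/4}\le e^{-2\Lambda/C_1}$. Hence $V(\tau)\le3e^{-\Lambda/(4C_1)}$, and Eq.~\eqref{eq:master} applies.\qed

\paragraph{Theorem~\ref{thm:soft}.}
Apply Lemma~\ref{lem:cont} with $B_0=5(a+\log K)$ and $B=7(a+\log K)$, and put $r=1/B$. Then $\xi\le n^{-1/4}\le K^{-\beta}$, and $|H|\le2e^4$ on $|x|\le r$. The margin condition gives $\int e^{-\lambda\bar t}d\mu\le C_m\Gamma(\beta+1)\lambda^{-\beta}$ for $\lambda>0$.

If $x=re^{i\theta}$ and $\cos\theta\le-r$, then $1-|1+x|\ge r|\cos\theta|/2$. Eq.~\eqref{eq:disc} and evenness show that
\[
 |H(re^{i\theta})|\le C(Kr|\cos\theta|)^{-\beta}\qquad\text{when }|\cos\theta|\ge r.
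\]
The remaining angles have normalized measure at most $r$. On them, the same bound holds with an extra factor $K^\beta$. Since $\log|\cos\theta|$ is integrable, the sub-mean inequality gives
\[
 \log|H(0)|\le C-\beta\log(Kr)+\beta r\log K.
\]
Now $r\log K\le1$, so Lemma~\ref{lem:dual} yields $V(\tau)\le C(B/K)^\beta$. The other terms of Eq.~\eqref{eq:master} are at most $Cn^{-1/3}\le CK^{-\beta}$.\qed

\section{Lower Bounds: Statements and Proofs}
\label{app:lower}

\subsection{Reduction to a nearly even polynomial}
\label{app:reduction}

A law of $(Y,t)$ on $\{0,1\}\times[\delta,1]^K$ induces a law of the votes. Let $\gamma(\delta)$ be the supremum of the difference in $P(Y=1)$ over pairs of such laws whose vote distributions have $\chi^2$-divergence at most $1/n$. It is nonincreasing in $\delta$. Perfect annotators with positive fractions $1/2+1/(2\sqrt n)$ and $1/2$ give
\begin{equation}
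 \gamma(\delta)\ge1/(2\sqrt n).
 \label{eq:param}
\end{equation}

\begin{lemma}[Embedding for any predictor]
\label{lem:embed}
Both risks are at least $\gamma(\delta)/12$ for $\Mall$ and $\Mavg$. For every $\delta\in(0,1/2]$, both are at least $\delta^\beta\gamma(\delta)/12$ for $\Msoft$.
\end{lemma}
\begin{proof}
Take a pair as above. Each member, with positive fraction $p$, defines a model with $W=t$ as follows. Suppose first that $\E Z\le1/2$. Given $X$, with probability $Z$ set $Y=1$ and use perfect annotators. Otherwise draw $(Y,t)$ from that member. Then $m(z)-z=(1-z)p$ is $1$-Lipschitz, and
\[
 \ECE(f)=p\,\E(1-Z),\qquad\E Y=\E Z+p\,\E(1-Z).
\]
If $\E Z>1/2$, use instead $Y=0$ with perfect annotators with probability $1-Z$. Then $m(z)=zp$, $\ECE(f)=(1-p)\E Z$ and $\E Y=p\,\E Z$. In both cases, each of $\ECE(f)$ and $\E Y$ differs between the two models by at least half the difference in $p$.

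The two samples arise from $n$ vote vectors through the same Markov kernel. Their total variation distance is thus at most $\frac12\sqrt{(1+1/n)^n-1}<2/3$. By Le Cam's two-point bound, a quantity that differs by $\Delta$ cannot be estimated with worst-case mean absolute error below $\Delta/6$. This bounds $R_n$. It also bounds $R_n^{\mathrm{rec}}$, because $\ECE(\wh f)\ge|\E Y-\int\wh f\,dP_X|$ and $P_X$ is the same in both models.

For $\Msoft$, first mix each member, with weight $\delta^\beta$, with a common law that has perfect annotators. The margin condition then holds, and the divergence does not increase.
\end{proof}

\begin{remark}[The latent variable is not needed]
\label{rem:nolatent}
If $P_X$ is atomless, the lower bounds for $\Mall$ and $\Mavg$ persist when annotations must be independent given $(X,Y)$. Indeed, write $t$ in the models above as a function of $(Z,Y)$ and an independent uniform variable. Split the input space into $N$ cells of equal mass, and fix one independent uniform draw for each cell. Every realization is an admissible model without $W$, with the same law of $(X,Y)$. The sample law averaged over realizations is within $n^2/N$ of the original one in total variation. Let $N\to\infty$.
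\end{remark}

A signed measure $\nu=\nu_+-\nu_-$ of total variation at most one defines a pair of laws. The first puts $\nu_+$ on $\{Y=1\}$ and $\nu_-$ on $\{Y=0\}$. The second exchanges the labels. The remaining mass goes to a common law. The positive fractions differ by $Q_\nu(0)$, and the vote distributions differ by $D_\nu$.

\begin{proof}[Proof of Proposition~\ref{prop:floor}]
For the lower bound, apply this construction and the embedding above to the measure $\nu$ with $D_\nu=0$ in Lemma~\ref{lem:dual}. For the upper bound, Eq.~\eqref{eq:bias} puts $\ECE(f)$ within $b(g)/2$ of the observable quantity $\E|\E[U\mid Z]-Z|$, for every rule $g$.
\end{proof}

Put $v\coloneqq(1+x)/(1+\delta x)$, so that $x=(v-1)/(1-\delta v)$. Every real polynomial of degree at most $K$ has a unique expansion
\begin{equation}
 Q(x)=\sum_{k=0}^Kq_k(1+x)^k(1+\delta x)^{K-k}=(1+\delta x)^K\sum_{k=0}^Kq_kv^k .
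 \label{eq:expand}
\end{equation}

\begin{lemma}[Nearly even polynomials]
\label{lem:two}
Let $\sigma_0\coloneqq e^{-K\delta^2}/((K+1)\sqrt n)$. If $Q$ in Eq.~\eqref{eq:expand} satisfies $|Q(i\omega)-Q(-i\omega)|\le\sigma_0(1+\omega^2)^{K/2}$ for all real $\omega$, then
\[
 \gamma(\delta)\ge\frac{|Q(0)|}{2\max(1,\|q\|_1)}.
\]
\end{lemma}
\begin{proof}
Let $\mu_k$ be uniform on the vectors with $k$ entries equal to $1$ and the rest equal to $\delta$. Put $N_q=2\max(1,\|q\|_1)$ and $\nu=\sum_kq_k\mu_k/N_q$, so that $Q_\nu=Q/N_q$. Form the pair above. Its common part has mass at least $1/2$. On that part, let $Y$ be a fair bit and draw $t$ independently from $(K+1)^{-1}\sum_k\mu_k$. Both vote distributions are exchangeable, so it suffices to compare the numbers of positive votes.

For $j\le K/2$, exactly $j$ annotators err under $\mu_{K-2j}$ with probability
\[
 \binom{2j}j4^{-j}(1-\delta^2)^j\ge\frac{e^{-K\delta^2}}{K+1}.
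\]
Hence every count has probability at least $e^{-K\delta^2}/(4(K+1)^2)$ under both laws. Let $d_k$ be the difference between the two probabilities of count $k$. By Eq.~\eqref{eq:odd}, for $|\theta|<\pi/2$,
\[
 \Bigl|\sum_kd_ke^{i(2k-K)\theta}\Bigr|=\cos^K\theta\,\bigl|Q_\nu(i\tan\theta)-Q_\nu(-i\tan\theta)\bigr|\le\sigma_0/2.
\]
Parseval's identity gives $\sum_kd_k^2\le\sigma_0^2/4$. Thus $\chi^2\le\sigma_0^2(K+1)^2e^{K\delta^2}\le1/n$.
\end{proof}

\subsection{Construction of the polynomial}

In this subsection, fix $0<\delta\le\eta\le1/10$, $B\ge2$, $0\le B_0\le B$ and an integer $d\ge1$. Put $r=1/B$ and
\[
 F(x)\coloneqq e^{-Tw(x)}.
\]
This function is even, and $F(0)=e^{-T/B}$. We show that its expansion in $v$ has small coefficients, move its singularities away from the origin, and then truncate the expansion.

If $|v|\le\sqrt2$, then $|x|\le3$ and $|\log(1+\delta x)-\delta x|\le9\delta^2$. Since $|F|\le e^{-T|\re x|}$ wherever $F$ is defined,
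\begin{equation}
 |1+\delta x|^{-K}\le e^{4T},\qquad|F(x)|\,|1+\delta x|^{-K}\le e^{9K\delta^2}\qquad(|v|\le\sqrt2).
 \label{eq:weight}
\end{equation}
In terms of $y=1/x$,
\begin{equation}
 |v|^2-1=\frac{(1-\delta)(1+\delta+2\re y)}{|y+\delta|^2}.
 \label{eq:v}
\end{equation}
Thus $|v|\le1$ corresponds to $\re y\le-(1+\delta)/2$. In the $x$-plane, this is the disc with diameter $[-2/(1+\delta),0]$.

\begin{lemma}[Coefficients of $F$]
\label{lem:coef}
Write $\Phi\coloneqq F(x)(1+\delta x)^{-K}=\sum_{k\ge0}c_kv^k$. Then $\sum_k|c_k|\le C(1+T/B)e^{10K\delta^2}$.
\end{lemma}
\begin{proof}
The function $\Phi$ is holomorphic near $|v|\le1$. Hardy's inequality \citep[Chapter~3]{duren1970}, applied to $d\Phi/dv$, states that $\sum_{k\ge1}|c_k|\le\frac12\int_{|v|=1}|d\Phi|$. We have
\[
 \frac{d\Phi}{dx}=-\Phi\left(T\,\frac{w+x}w-\frac{K\delta^2x}{1+\delta x}\right).
\]
For $\re x<0$, the numbers $w$ and $-x$ have positive real parts, and their squares have the same imaginary part. They therefore lie in the same closed quadrant, so $|w-x|^2\ge|w|^2+|x|^2\ge\max(r,|x|)^2$. Since $(w+x)(w-x)=r^2$,
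\[
 \left|\frac{w+x}w\right|\le\frac{r^2}{\max(r,|x|)\sqrt{\bigl||x|^2-r^2\bigr|}}.
\]
The integral of the right side over $|x|\in(0,\infty)$ is $\pi r$. On each half of the circle $|v|=1$, we have $|dx|\le2\,d|x|$ where $|x|\le1$. Where $|x|\ge1$, the right side is at most $2r^2$. By Eq.~\eqref{eq:weight}, $\int|d\Phi|\le Ce^{9K\delta^2}(Tr+K\delta^2)$ and $|c_0|\le e^{9K\delta^2}$.
\end{proof}

\begin{lemma}[Shortening the cut]
\label{lem:cut}
There is an even function $H$ with $H(\bar x)=\overline{H(x)}$ and $H(0)=F(0)$ such that $H(1/y)$ is holomorphic on the Riemann sphere off $[-iB_0,iB_0]$, and:
\begin{enumerate}
\item[(a)] $|H(1/y)-F(1/y)|\le2(B-B_0)\delta^{-1/2}\exp(-2de^{-\pi(B-B_0)})$ if $|\re y|\ge(1+\delta)/2$;
\item[(b)] $|H(1/y)|\le3B(3/\eta)^d$ if $y$ has distance at least $\eta$ from $[-iB_0,iB_0]$;
\item[(c)] $H=F$ if $B_0=B$, and $H$ is a polynomial of degree at most $d$ if $B_0=0$.
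\end{enumerate}
\end{lemma}
\begin{proof}
\emph{One pole.} We use a contour integral of Hermite type \citep{walsh1935}. On the strip $|\re\zeta|\le1/2$, the function $\varphi(\zeta)=\cot(\pi\zeta/2)$ has one pole, which is simple and lies at $0$. It has modulus one on the boundary and is bounded near $\pm i\infty$. For $u>0$,
\[
 |\varphi(iu)|=\coth(\pi u/2)\ge\exp(2e^{-\pi u}).
\]
For $|\re y|>1/2$, integration over the positively oriented boundary of the strip gives
\[
 \frac1{2\pi i}\int\Bigl(\frac{\varphi(\zeta)}{\varphi(iu)}\Bigr)^d\frac{d\zeta}{(\zeta-iu)(y-\zeta)}=\frac1{y-iu}-P_u(y).
\]
Here $-P_u(y)$ is the residue at $0$. It is a polynomial in $1/y$ of degree at most $d$ with no constant term. By Cauchy--Schwarz on the two boundary lines,
\begin{equation}
 \Bigl|\frac1{y-iu}-P_u(y)\Bigr|\le\sqrt{2/\epsilon}\,\exp(-2de^{-\pi u})\qquad(|\re y|\ge\tfrac12+\epsilon).
 \label{eq:pole}
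\end{equation}
Taking $\epsilon=1/2$ shows that $|P_u|\le3$ on $\re y\le-1$, that is, on $|2/y+1|\le1$. The maximum principle applied to $P_u/(2/y+1)^d$ outside this disc gives $|P_u(y)|\le3(3/\eta)^d$ for $|y|\ge\eta$.

\emph{The whole cut.} The function $F(1/y)$ is holomorphic and bounded by one off $[-iB,iB]$. Collapsing a Cauchy contour onto this segment gives
\[
 F(1/y)=F(0)+\int_{-B}^B\frac{\psi(u)}{y-iu}\,du,\qquad|\psi|\le1/\pi.
\]
Define $H(1/y)$ by replacing $1/(y-iu)$ with $P_{u-B_0}(y-iB_0)$ for $u>B_0$, and with $-P_{|u|-B_0}(-y-iB_0)$ for $u<-B_0$. Eq.~\eqref{eq:pole} with $\epsilon=\delta/2$ gives (a). The bound on $P_u$ gives (b). Claim (c) and $H(0)=F(0)$ hold by construction. Finally, average $H(x)$, $H(-x)$, $\overline{H(\bar x)}$ and $\overline{H(-\bar x)}$. This preserves all the stated properties, because $F$ has both symmetries.
\end{proof}

Define
\[
 \varrho^2\coloneqq1+\frac{1-3\eta}{(B_0+1)^2},\qquad
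 N\coloneqq\begin{cases}e^{9K\delta^2},&B_0=B,\\ 3B(3/\eta)^de^{4T},&B_0<B.\end{cases}
\]

\begin{proposition}[Lower bound with free parameters]
\label{prop:lower}
Suppose that
\begin{equation}
 2(K+1)(B-B_0)\delta^{-1/2}\exp\bigl(4T-2de^{-\pi(B-B_0)}\bigr)\le1.
 \label{eq:L1}
\end{equation}
Suppose also that either $(B_0,d)=(0,K)$, or
\begin{equation}
 K\log\varrho\ge\log N+L/2+K\delta^2+T/B+2\log(K+1)+2.
 \label{eq:L2}
\end{equation}
Then $\gamma(\delta)\ge c(1+T/B)^{-1}\exp(-T/B-10K\delta^2)$.
\end{proposition}
\begin{proof}
Take $H$ from Lemma~\ref{lem:cut}, and expand $H(x)(1+\delta x)^{-K}=\sum_{k\ge0}q_kv^k$. The coefficients are real. Define $Q$ by Eq.~\eqref{eq:expand} from $q_0,\ldots,q_K$. Cauchy's estimate on $|v|=1$, with Lemma~\ref{lem:cut}(a) and Eqs.~\eqref{eq:weight} and~\eqref{eq:L1}, gives $|q_k-c_k|\le1/(K+1)$. By Lemma~\ref{lem:coef},
\[
 \sum_{k=0}^K|q_k|\le C(1+T/B)e^{10K\delta^2}.
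\]
If $(B_0,d)=(0,K)$, then $Q=H$ is even and $Q(0)=e^{-T/B}$. Lemma~\ref{lem:two} finishes this case.

Otherwise, use Eq.~\eqref{eq:L2}. By Eq.~\eqref{eq:v}, every $y$ within distance $\eta$ of $[-iB_0,iB_0]$ has $|v|>\varrho$. Hence $H(x)(1+\delta x)^{-K}$ is holomorphic on $|v|\le\varrho$. It is bounded there by $N$, by Eq.~\eqref{eq:weight} and Lemma~\ref{lem:cut}(b),(c). So $|q_k|\le N\varrho^{-k}$ for all $k\ge0$. Put $\sigma=(K+1)N\varrho^{-K}$. Eq.~\eqref{eq:L2} gives $6\sigma\le\sigma_0e^{-T/B}$.

The points $x=\pm i\omega$ have the same $|v|$, and $|1+\delta x|\,|v|=(1+\omega^2)^{1/2}$. If $|v|\le\varrho K/(K+1)$, summing the tail of the series gives
\[
 |Q(x)-H(x)|\le\sigma(1+\omega^2)^{K/2}.
\]
If $|v|>\varrho K/(K+1)$, then $(|v|/\varrho)^k\le e(|v|/\varrho)^K$ for $k\le K$, and so
\[
 |Q(x)|\le e\sigma(1+\omega^2)^{K/2}.
\]
Since $H$ is even, both cases give $|Q(i\omega)-Q(-i\omega)|\le\sigma_0(1+\omega^2)^{K/2}$. The point $\omega=0$, where $v=1$, falls in the first case because $\varrho^K\ge e$. Thus $Q(0)\ge e^{-T/B}-\sigma\ge e^{-T/B}/2$. Apply Lemma~\ref{lem:two}.
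\end{proof}

\subsection{Proofs of the lower bounds}
\label{app:finish}

Suppose that $\Lambda\ge1$ and $h\ge3$. Then $T\ge B_*\ge h$ and $K=Te^{\pi h}$. If $B-B_0\le h$, the factor in front of the exponential in Eq.~\eqref{eq:L1} is at most $4T^2e^{3\pi T/2}\le e^{7T}$. Hence Eq.~\eqref{eq:L1} holds if $B=B_0$, or if
\begin{equation}
 B-B_0\le h\quad\text{and}\quad de^{-\pi(B-B_0)}\ge6T.
 \label{eq:L1easy}
\end{equation}
In particular, since $e^\pi>6$, Proposition~\ref{prop:lower} applies with
\begin{equation}
 B_0=0,\qquad d=K,\qquad B=h-1.
 \label{eq:polychoice}
\end{equation}

\paragraph{Theorem~\ref{thm:sharp}.}
Fix $\eta\in(0,1/10]$. The hypotheses give $h\to\infty$, $\Lambda=o(L)$ and $K\delta^2=\delta B_*\Lambda=o(\Lambda)$. By Lemma~\ref{lem:embed}, it suffices to show that Proposition~\ref{prop:lower} eventually applies with some $B\ge(1-3\eta)B_*$, and then to let $\eta\downarrow0$.

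If $a\le\eta h$, use Eq.~\eqref{eq:polychoice}. Otherwise $a\to\infty$, and we put $B_0=(1-2\eta)a$. Then
\[
 K\log\varrho=(1+o(1))\frac{1-3\eta}{(1-2\eta)^2}\cdot\frac L2,
 \qquad\frac{1-3\eta}{(1-2\eta)^2}>1.
\]
So Eq.~\eqref{eq:L2} holds eventually, provided that $\log N=o(L)$ and $B\ge(1-3\eta)B_*$. There are two cases.

If $h\le\eta a$, take $B=B_0\ge(1-3\eta)B_*$. Then $\log N=9K\delta^2=o(L)$.

If $\eta h<a<h/\eta$, take $B=(1-2\eta)B_*$ and $d=\lceil K\delta^\eta\rceil$. Then $B-B_0=(1-2\eta)h$ and $de^{-\pi(B-B_0)}\ge T\delta^{-\eta}$, which gives Eq.~\eqref{eq:L1easy}. Since $B\le T\le K\delta^\eta$, we have $\log N=O(K\delta^\eta)$. Finally,
\[
 K\delta^\eta=La^2\delta^\eta\le Lh^2\delta^\eta/\eta^2=o(L).
\]
This completes the proof.\qed

\paragraph{Theorem~\ref{thm:all}.}
By Lemma~\ref{lem:embed}, it suffices to prove
\begin{equation}
 \gamma(\delta)\ge ce^{-C\Lambda}\qquad(0<\delta\le1/2,\ K\le n).
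 \label{eq:gammaall}
\end{equation}
Put $\delta_0=e^{-3\pi}$. If $\delta<\delta_0$ and $\Lambda<1$, increase $\delta$ until $\delta=\delta_0$ or $\Lambda=1$. This does not increase $\gamma$. We may thus assume that $\delta\ge\delta_0$ or $\Lambda\ge1$.

If $\delta^2K>L$, then $a>1/\delta\ge h$ and $\Lambda\ge\delta\sqrt{KL}/2\ge L/2$. Eq.~\eqref{eq:param} then suffices. Assume from now on that $\delta^2K\le L$. Then $\delta B_*\le2$, so $K\delta^2\le2\Lambda$.

If $\delta\ge\delta_0$, apply Lemma~\ref{lem:two} to
\[
 Q\equiv1=\Bigl(\frac{(1+\delta x)-\delta(1+x)}{1-\delta}\Bigr)^K.
\]
Here $\|q\|_1=((1+\delta)/(1-\delta))^K\le e^{3T}\le e^{6\Lambda/\delta_0}$.

If $\delta<\delta_0$, then $h\ge3$ and $\Lambda\ge1$. Take $\eta=1/10$, and let $C_2\ge1$ be a large absolute constant. For $a\le C_2h$, use Eq.~\eqref{eq:polychoice}. For $a>C_2h$, take $B=B_0=a/C_2\ge3$. The left side of Eq.~\eqref{eq:L2} is then at least $cC_2^2L$. The right side is at most $(C+C_2)L$, because $K\le n$ and $T/a\le L$. Here $c,C$ do not depend on $C_2$, so Eq.~\eqref{eq:L2} holds for large $C_2$. In both cases $T/B=O(\Lambda)$, and Proposition~\ref{prop:lower} gives Eq.~\eqref{eq:gammaall}.\qed

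\paragraph{Theorem~\ref{thm:soft}.}
Let $\Delta=(a+\log K)/K$ be the quantity raised to the power $\beta$ in the theorem. It is at most one. Take $\delta=\Delta/2$, so that $\Lambda=(a+\log K)/(2(a+h))$. If $a\ge\log K$, then $\Lambda\le1$. Otherwise $\delta\le(\log K)/K$, so $h\ge c\log K$ and $\Lambda\le C$. Eq.~\eqref{eq:gammaall} and Lemma~\ref{lem:embed} give the lower bound $c\Delta^\beta$.\qed

\paragraph{Corollary~\ref{cor:K}.}
The displayed expression is the real solution $K_0$ of $\Lambda=\ell$. It tends to infinity and satisfies $K_0=O(\ell^2/(\delta^2L)+h\ell/\delta)$. Hence $\delta^2K_0+\log K_0=o(L)$. For fixed $\eta\in(0,1)$, Theorem~\ref{thm:sharp} therefore applies at $K_+=\lceil(1+\eta)K_0\rceil$ and $K_-=\lfloor(1-\eta)K_0\rfloor$.

The ratio $\Lambda/\sqrt K$ increases with $K$. So $\Lambda\ge\sqrt{1+\eta}\,\ell$ at $K_+$, and $\Lambda\le\sqrt{1-\eta}\,\ell$ at $K_-$. Eventually the risk is below $\varepsilon$ at $K_+$ and above $\varepsilon$ at $K_-$. For $\Mall$, the risk is nonincreasing in $K$, because annotators can be discarded. The risk for $\Mavg$ is at least as large. Thus $K_-<K^\star\le K_+$ for both classes and both risks.\qed

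\end{document}
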